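# Coherent Sampling from Binomial Distributions at Minimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract — Zusammenfassung**

**Coherent Sampling from Binomial Distributions at Minimal Cost.** Counting how many of the first $n$ terms of one uniform sequence are at most $p$ yields binomial samples for all parameters at once. A procedure is called coherent if its samples for all $n\le N$ and all $p$ have this joint distribution. The procedures considered here keep no record of earlier calls and draw on a fixed table of independent random words of $w$ bits. Their cost is the expected number of words read in one call with the least favourable parameters; arithmetic is not counted. The minimal cost is shown to be $(3/2+o(1))(\log N/\log w)^2$ as $w$ and $\log N/\log w$ tend to infinity. The factor $3/2$ is the least density of a covering of the plane by translates of a triangle. For single bits the minimal cost has the order $\log^2N$.

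*Key words and phrases:* Random numbers, binomial distribution, variable parameters, common random numbers, cell-probe sampling, covering density.

**Kohärente Erzeugung binomialverteilter Zufallszahlen mit minimalem Aufwand.** Aus einer festen Tafel zufälliger Wörter zu $w$ Bits sollen, ohne Gedächtnis zwischen den Aufrufen, binomialverteilte Größen für alle $n\le N$ und $p$ mit der gemeinsamen Verteilung des Abzählverfahrens erzeugt werden. Für die ungünstigsten Parameter sind im Mittel $(3/2+o(1))(\log N/\log w)^2$ Tafelzugriffe notwendig und hinreichend, wenn $w$ und $\log N/\log w$ gegen unendlich streben.

## 1. Introduction

This article is concerned with binomial samples whose parameters change from call to call. The simplest binomial method in Ahrens-Dieter [1], Algorithm BU, takes independent uniform deviates $u_1,u_2,\ldots$ and returns

$$B(n,p)=\#\{r\le n:\ u_r\le p\}. \tag{1.1}$$

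If BU is always restarted on the same deviates, its answers describe a single experiment. Raising $n$ adds trials, and raising $p$ turns failures into successes. The faster methods BB and BC in [1] are designed only to be correct for each pair $(n,p)$ separately. How much does it cost to retain the joint distribution of BU?

The question is made precise by the following conventions.

1. A *table* is an infinite sequence of independent, uniformly distributed words of $w$ bits, which can be read in any order. It idealizes a counter-based generator (Salmon et al. [16]).
2. A *procedure* receives $n$ and $p$, reads words at adaptively chosen addresses, and almost surely delivers an integer. It has no other source of randomness and no memory of earlier calls.
3. The procedure is *coherent up to $N$* if its answers on one table, for $n\le N$ and $0<p\le1$, have the same finite-dimensional distributions as (1.1).
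4. Its *cost* is the supremum over these $n,p$ of the expected number of words read. The infimum of the costs of all coherent procedures is $T(N,w)$.

Logarithms are binary, and $c,C$ denote positive absolute constants which may change between occurrences.

**Theorem:** (a) *If $w\to\infty$ and $\log N/\log w\to\infty$, in any manner, then*

$$T(N,w)=\Big(\frac32+o(1)\Big)\Big(\frac{\log N}{\log w}\Big)^2 .$$

(b) *For all $N\ge2$ and $w\ge1$,*

$$c\Big(1+\frac{\log N}{\log 2w}\Big)^2\le T(N,w)\le C\Big(1+\frac{\log N}{\log 2w}\Big)^2 .$$

The constant has a geometric origin. The point $(n,p)$ lies in about $\frac12\log^2N$ dyadic rectangles of area at least 1, and each of these contributes a random fluctuation to $B(n,p)$. On logarithmic scales their side lengths fill a right triangle with legs $\log N$. One word can supply the fluctuations of a rectangle and of its subrectangles down to roughly $1/w$ of its area. These fill a similar triangle with legs $\log w$. The small triangles have to cover the large one, and translates of a triangle cannot cover the plane with density below $3/2$ (Fáry [5] for lattices, Januszewski [8] in general). The main task is to show that every coherent procedure gives rise to such a covering, up to a negligible remainder.

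Consistent partial sums in one parameter are usually obtained by repeated halving; compare Goldreich, Goldwasser and Nussboim [6] and Meng et al. [12]. For two-dimensional normal and Poisson arrays, Meng et al. [13] use $O(\log^2N)$ auxiliary samples per sum. The closest published lower bound appears to be that of Viola [18]: for $p=1/2$ and $w\ge\log N$, order $\log N/\log w$ reads are necessary in the worst case. The related problem of storing partial sums is treated by Pătraşcu-Viola [14] and Yu [19]. The order $(\log N/\log\log N)^2$ also occurs in dynamic weighted range counting (Larsen [11]), which is a different problem.

Section 2 contains a rejection method for hypergeometric distributions which usually needs only a few leading digits of its parameters. In Section 3 this method is combined with an L-shaped arrangement of the table, and the upper bounds follow. Section 4 provides two geometric lemmas, and Section 5 proves the lower bounds. All results concern table reads; no claim is made about computation times.

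## 2. Hypergeometric Distributions

Let $N=2^m$ with $m\ge1$. This is no restriction, since $T(N,w)$ is monotone in $N$. Consider the rectangles

$$R=I\times J=(n_0,n_2]\times(p_0,p_2],\qquad |I|=2^{m+1-i},\quad |J|=2^{-j}.$$

Here $J$ is a dyadic subinterval of $(0,1]$. For $1\le i\le m$ the interval $I$ is a dyadic subinterval of $(0,N]$, and for $i=0$ it is $(0,2N]$. The pair $(i,j)$ is the *shape* of $R$, and $L=|R|=2^{m+1-i-j}$ is its area.

Let $n_1,p_1$ be the midpoints of $I,J$, and write $x_{ab}=B(n_a,p_b)$. The value $x_{11}$ is the *centre* of $R$, and the other $x_{ab}$ are its *neighbours*. If $i=0$ the $x_{2b}$ are omitted. Each neighbour is either a boundary value, given by $B(0,p)=B(n,0)=0$ and $B(n,1)=n$, or the centre of a larger rectangle containing $R$. Put

$$\begin{aligned}
h_1&=x_{12}-x_{10}-x_{02}+x_{00},& h_2&=x_{22}-x_{20}-x_{12}+x_{10},\\
h_3&=x_{21}-x_{20}-x_{01}+x_{00},& y&=x_{10}+x_{01}-x_{00}.
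\end{aligned}$$

Thus $h_1,h_2,h_3$ count the points $(r,u_r)$ in the left, right and lower halves of $R$. If $i=0$ only $h_1$ and $y$ are used. Define

$$f(z)=\binom{h_1}{z}\binom{h_2}{h_3-z}\Big/\binom{h_1+h_2}{h_3}\quad(i\ge1),\qquad f(z)=\binom{h_1}{z}2^{-h_1}\quad(i=0). \tag{2.1}$$

The mean $\mu$ of $f$ is $h_1h_3/(h_1+h_2)$ or $h_1/2$ respectively. The following splitting rule is familiar from the theory of empirical processes (Tusnády [17], Castelle and Laurent-Bonvalot [3]).

**Lemma 2.1:** *Order the rectangles by increasing $j$, and for equal $j$ by increasing $i$. Given all earlier centres, $x_{11}-y$ has the distribution* (2.1).

*Proof:* The centres with second index below $j$ carry the same information as the first $j$ binary digits of $u_1,\ldots,u_N$. The next digits are independent fair bits, as in the count-ones method BC of [1]. This gives the case $i=0$. Once the number of zeros in each rectangle of shape $(i,j)$ is known, their positions are uniformly distributed, independently in different rectangles. Hence the number of zeros in the left half is hypergeometric. ∎

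Put $s=\max(0,\lfloor\frac12\log L\rfloor)$ and $\sigma=2^s$.

**Lemma 2.2:** *There is an absolute constant $L_0$ such that the following holds for $L\ge L_0$ and $h_1,h_2,h_3\in[0.4L,0.6L]$.*

(a) *A unit change of $z,h_1,h_2$ or $h_3$ alters $f(z)$ by at most $C/\sigma^2$.*

(b) $f(z)\le (C/\sigma)\,2^{-|z-\mu|/\sigma}$.

*Proof:* Let $\beta(z;h)$ be the binomial probabilities with parameters $h$ and $\theta\in[1/3,3/4]$. For $|t|\le\pi$ their characteristic function has modulus at most $e^{-cht^2}$. Fourier inversion yields

$$\beta(z;h)\le C/\sqrt h,\qquad |\beta(z+1;h)-\beta(z;h)|\le C/h .$$

By Pascal's rule the second bound also holds for a unit change of $h$. This proves (a) for $i=0$. For $i\ge1$ and every $\theta$,

$$f(z)=\beta(z;h_1)\,\beta(h_3-z;h_2)/\beta(h_3;h_1+h_2).$$

Choose $\theta=h_3/(h_1+h_2)$ and keep it fixed during the change. The denominator is then a modal probability, so it is at least $c/\sigma$ by Chebyshev's inequality. Each of the three factors is at most $C/\sigma$ and changes by at most $C/\sigma^2$. This gives (a) if $L_0$ is large.

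By (a), $f$ is at least $f(z)/2$ on at least $cf(z)\sigma^2$ consecutive integers which start at $z$ and lead away from $\mu$. Hoeffding's inequality [7] holds for both distributions (2.1) and bounds the probability of a deviation of at least $r$ by $2\exp(-2r^2/h_1)$. Since $h_1<4\sigma^2$,

$$c\,f(z)^2\sigma^2\le 2\exp\big(-(z-\mu)^2/(2\sigma^2)\big),$$

and (b) follows. ∎

Round every neighbour down to a multiple of $\sigma$, and mark the quantities calculated from the rounded values by a hat. Call $R$ *regular* if $L\ge L_0$ and its numbers $\hat h_a$ lie in $[0.45L,0.55L]$. Take $L_0\ge40000$, so that $|h_a-\hat h_a|\le2\sigma\le0.01L$ for $L\ge L_0$. For regular $R$, Lemma 2.2 then applies to all integer values of the neighbours which are compatible with the rounded ones.

Every rectangle owns three infinite strings of table bits for each trial of a rejection method. They are used as follows.

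1. The first string supplies a sign bit and then $r$ zeros followed by a one. According to the sign, $e=r$ or $e=-r-1$. The probability of $e$ is $\pi(e)=2^{-r-2}\ge2^{-|e|-2}$.
2. The first $s$ bits of the second string are the digits of an integer $v\in[0,\sigma)$, with the most significant digit first.
3. The third string is the expansion of a uniform deviate $u^*$.

For regular $R$ let $a=\lfloor(\hat y+\hat\mu)/\sigma\rfloor$. The candidate for the centre and its acceptance probability are

$$z=\sigma(a+e)+v,\qquad \rho=\frac{\sigma f(z-y)}{\alpha\,\pi(e)} . \tag{2.2}$$

Since $|y+\mu-\sigma a|\le C\sigma$, Lemma 2.2 (b) shows that $\rho\le1$ for a suitable absolute constant $\alpha$. One trial delivers a given $z$ with probability $f(z-y)/\alpha$. So the method is exact, and $\alpha$ is the expected number of trials.

The low-order digits of $z$ are plain table bits, and they may stay unread until they are needed. This deferral is in the manner of Knuth-Yao [10] and Karney [9].

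**Algorithm HL** (*Lazy Rejection Method*)

1. Find the rounded neighbours. If $R$ is not regular go to 6.
2. Calculate $a$ and begin the first trial.
3. Read $e$ and set $d\leftarrow1$.
4. Read $d$ bits of $u^*$. Read enough digits to find $\lfloor2^dx/\sigma\rfloor$ for $x=z$ and for every neighbour $x$. If these data leave it open whether $u^*<\rho$, set $d\leftarrow d+1$ and repeat this step.
5. If $u^*<\rho$ deliver $z$, represented by $\sigma(a+e)$ and the address of $v$. Otherwise begin the next trial and go to 3.
6. (Irregular case). Read all neighbours completely. Sample from (2.1) by inversion, reading only the necessary bits of the first $u^*$. Add $y$ and deliver the result.

Define the *effort* $G_R$ as follows. For regular $R$ it is the maximum of the number of trials, the numbers of bits spent on the individual $e$, and the values reached by $d$. For irregular $R$ it is $s$ plus the number of bits of $u^*$ which are read. In both cases HL reads its own strings at most up to position $G_R$, and it needs the neighbours only to the accuracy $\sigma2^{-G_R}$.

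**Lemma 2.3:** *If the neighbours are distributed as in* (1.1), *then $EG_R^2\le C\min(1,L)$.*

*Proof:* Fix neighbours for which $R$ is regular. By Lemma 2.2 (a), the data in Step 4 determine $\rho$ to within $C2^{-d}/\pi(e)$. The test can remain open only if $u^*$ is within a similar distance of $\rho$. This has probability at most

$$\sum_e\min\big(\pi(e),C2^{-d}\big)\le C2^{-d/2}.$$

Hence $G_R>d$ has conditional probability at most $(1-1/\alpha)^d+Cd\,2^{-d/2}$, which settles the regular case.

In Step 6 there are at most $h_1+1$ possible values. The inversion is undecided after $d$ bits with probability at most $h_12^{-d}$. So the conditional second moment of $G_R$ is at most $C(s^2+h_1)$.

Each $h_a$ is binomial with mean $L/2$. For $L<L_0$ this suffices, because $s=0$ when $L<4$. For $L\ge L_0$, irregularity requires some $|h_a-L/2|\ge0.04L$, and so it has probability at most $C/L$. By the Cauchy-Schwarz inequality this event contributes at most $C$ to $E(s^2+h_1)$. ∎

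## 3. Binomial Distributions

Imagine that HL is applied to all rectangles in the order of Lemma 2.1. Every centre is then a function of the table alone, and the centres have the joint distribution (1.1). One call needs only the rectangles which contain $(n,p)$.

**Algorithm BT** (*Tile Method*)

1. Initialize $j\leftarrow0$.
2. For $i=0,1,\ldots,m$ apply HL to the rectangle of shape $(i,j)$ which contains $(n,p)$.
3. Let $(p_0,p_2]$ be the current interval $J$. If $B(n,p_0)=B(n,p_2)$ deliver this number. Otherwise set $j\leftarrow j+1$ and go to 2.

The last rectangle in Step 2 has width 2 and is irregular, so the values in Step 3 are known exactly. Almost surely $J$ eventually contains none of $u_1,\ldots,u_n$. Hence BT terminates, and it is coherent.

For the estimates one may suppose that BT runs through all $j\ge0$. For each rectangle $R$ which it visits, let $\tau_R$ be the number of trials whose strings are touched. Let $D_R$ be the last position read in any string of $R$ during the whole call.

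**Lemma 3.1:** $\sum_R E(\tau_RD_R)\le Cm^2$.

*Proof:* For irregular $R$ one has $\tau_RD_R\le G_R\le G_R^2$. By Lemma 2.3 these terms contribute at most $C\sum_R\min(1,|R|)\le Cm^2$.

Let $R$ be regular, and call a visited rectangle a *user* of $R$ if the centre of $R$ is one of its neighbours. The shapes of $R$ and of its users form a product of two integer intervals. So every user is reached from $R$ through a chain of users, by halving one side at a time.

Let $\mathcal U_R$ be the non-random set of users of area at least 1. A member $R'$ needs at most $s(R)-s(R')+G_{R'}$ digits of $v$, and the chain shows that $s(R)-s(R')\le|\mathcal U_R|$. A user of area below 1 is preceded by one of area 1, which has read all of $v$. Therefore

$$\tau_R\le G_R,\qquad D_R\le G_R+\sum_{R'\in\mathcal U_R}(1+G_{R'}).$$

By Lemma 2.3 and the Cauchy-Schwarz inequality, the regular case contributes at most $C(1+|\mathcal U_R|)$ to $E(\tau_RD_R)$. At most $Cm^2$ visited rectangles have area at least 1, and each is a user of at most eight others. ∎

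It remains to pack the bits into words. Several levels of a one-dimensional tree share a word in Yu [19]. With two parameters one has to choose which shapes are to share a word.

Fix an integer $\kappa\ge1$, and place the shape $(i,j)$ in the *square* $(\lfloor i/\kappa\rfloor,\lfloor j/\kappa\rfloor)$. Combine the squares into the L-shaped *tiles*

$$\{(x,y),\ (x+1,y),\ (x,y+1)\},\qquad x\equiv y\pmod 3 .$$

The differences of the coordinates are $0,1,-1$ modulo 3, so every square lies in exactly one tile. The *corner* of the tile is the shape $(\max(0,x\kappa),\max(0,y\kappa))$.

Two rectangles belong to the same *group* if their shapes lie in the same tile and they are contained in the same rectangle of the corner shape. A group has at most $2\cdot8^\kappa$ members, and one call meets at most one group per tile.

Let $\lambda=\kappa^3$, and cut both the trial numbers and the positions in the strings into blocks of length $\lambda$. A *page* consists of the bits of one group, one block of trials and one block of positions. It has at most $6\kappa^68^\kappa$ bits. The *first page* of a group is the one with the first two blocks.

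**Lemma 3.2:** *The expected number of pages read by* BT *is at most*

$$\frac{m^2}{6\kappa^2}+C\Big(1+\frac m\kappa+\frac{m^2}{\kappa^3}\Big). \tag{3.1}$$

*Proof:* A tile has $3\kappa^2$ shapes. Hence at most $(m+C\kappa)^2/(6\kappa^2)$ tiles contain a shape of area at least 1.

In any other tile, no bit of the group is read unless the visited rectangle of the corner shape contains a point $(r,u_r)$. The probability of this is at most the area of that rectangle. These areas are below 1 and decrease geometrically for each fixed $x$, so their sum is at most $C(1+m/\kappa)$. This accounts for the first pages.

If any bits of $R$ are read, they lie on at most

$$\lceil\tau_R/\lambda\rceil\lceil D_R/\lambda\rceil-1\le3\tau_RD_R/\lambda$$

further pages. Lemma 3.1 completes the proof. ∎

For $w\ge48$ take the largest $\kappa$ with $6\kappa^68^\kappa\le w$, and store each page in one word. Then $\kappa=(\frac13-o(1))\log w$, and (3.1) is the upper bound in part (a) of the Theorem. For $w<48$ take $\kappa=1$, so that a page fills at most 48 words. In both cases $\kappa\ge c\log2w$, which gives the upper bound in (b).

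## 4. Rectangles and Triangles

The first lemma treats all dyadic rectangles of one area together, as in Roth's work on discrepancy [15].

**Lemma 4.1:** (a) *For $M\ge1$ distinct dyadic rectangles of area $L$,*

$$\int\Big(\sum 1_R\Big)^3\le6LM(2+\log M)^2 .$$

(b) *Let $0\le\varphi\le1$ and $\ell=\int\varphi\le2^kL$, where $k\ge1$. The dyadic rectangles of area $L$ on which $\varphi$ has average at least $\vartheta>0$ have areas summing to at most $Ck\ell\,\vartheta^{-5/3}$.*

*Proof:* Order a triple of rectangles by width, and let $R$ be the middle one. If the other widths are $2^{-r}$ and $2^{r'}$ times that of $R$, a non-empty intersection has area $L2^{-r-r'}$. At most $\min(2^r,M)$ rectangles of the first kind meet $R$, and likewise for the second kind. Since $\sum_{r\ge0}2^{-r}\min(2^r,M)\le2+\log M$, this proves (a).

In (b) let $M\ge1$ be the number of rectangles, so that $\vartheta\le1$. Hölder's inequality and (a) give

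$$\vartheta LM\le\ell^{2/3}\big(6LM(2+\log M)^2\big)^{1/3}.$$

This means $M\le Y(2+\log M)$ with $Y=\sqrt6\,(\ell/L)\vartheta^{-3/2}$. From $2+\log M\le3\sqrt M$ one gets $M\le9Y^2$. Hence $2+\log M\le Ck\vartheta^{-1/6}$, and (b) follows. ∎

A translate of $\{x\ge0,\ y\ge0,\ x+y\le d\}$ will be called a *$d$-triangle*. The theorem of Januszewski [8] states that *every covering of the plane by translates of a triangle has density at least $3/2$*. It is needed for incomplete coverings.

**Lemma 4.2:** *Let $0<\varepsilon<1$, and let $d$ and $m/d$ be sufficiently large in terms of $\varepsilon$. If $T$ $d$-triangles cover all but $X$ lattice points of an $m$-triangle with integer vertices, then*

$$T+X/(\varepsilon d)^2\ge(3/2-C\varepsilon)(m/d)^2 .$$

*Proof:* Cut the plane into half-open lattice squares of side $r=\lceil\varepsilon d\rceil$. The squares inside the $m$-triangle cover an $(m-2r)$-triangle. Enlarge each $d$-triangle to a $(d+4r)$-triangle which contains all squares that it met. At most $X/r^2$ of the inside squares remain, and each is covered by one more such triangle.

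After rescaling, at most $T+X/r^2$ 1-triangles cover a $\Lambda$-triangle, where $\Lambda=(m-2r)/(d+4r)\ge(1-C\varepsilon)m/d$. As $\Lambda\to\infty$, this triangle contains $(1-o(1))\Lambda/2$ squares of area $\Lambda$ at mutual distances above 2. No 1-triangle meets two of them. Each square requires at least $3\Lambda$ triangles, since otherwise periodic repetition would cover the plane with density below $3/2$. ∎

## 5. The Lower Bound

Enlarging the words cannot increase the cost, so let $w=2^k$ and $N=2^m$. Throughout this section $k\to\infty$ and $m/k\to\infty$, while the parameters $\delta,\gamma,\eta,\theta$ stay fixed.

Take any coherent procedure, and consider only the $N^2$ calls $t=(n,p)$ with $n,Np\in\{1,\ldots,N\}$. Their answers are again written $B(n,p)$. They determine the first $m$ digits of $N$ independent uniform deviates $u_r$. Identify the call $t$ with the cell $(n-1,n]\times(p-1/N,p]$. The cells fill $\Omega=(0,N]\times(0,1]$, which has area $N$.

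Let $A_b\subseteq\Omega$ be the random set of calls which read the word with address $b$. The expected number of reads, averaged over the calls, is

$$q=\frac1N\sum_bE|A_b| .$$

It will be shown that $q\ge(3/2-o(1))(m/k)^2$.

From now on a rectangle is a dyadic rectangle in $\Omega$ of area at least 1. The shapes of these rectangles are the $S=(m+1)(m+2)/2$ lattice points of an $m$-triangle. One may assume that $q\le2(m/k)^2$, and hence

$$k^2q\le4S. \tag{5.1}$$

First the most frequently read words are *published*. Such a step occurs in [14] and [18]. The adaptive rule used here is that of Alekseev et al. [2], run with a decreasing threshold.

For $L=N,N/2,\ldots,1$ in turn, carry out the following stage. As long as some unpublished word $b$ satisfies

$$E\big(|A_b|\ \big|\ \text{the words published so far}\big)\ge wL,$$

publish the first such word. Let $F_L$ be the whole record at the end of stage $L$. Given $F_L$, the unpublished words are independent and uniform. Put

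$$\varphi_{b,L}(t)=P(t\in A_b\mid F_L)$$

if $b$ is still unpublished, and $\varphi_{b,L}=0$ otherwise. Then $\ell_{b,L}=\int\varphi_{b,L}<wL$. Entropy $H$ and mutual information $I$ are measured in bits; for their standard properties see [4].

**Lemma 5.1:** (a) $\sum_L L\,H(F_L)\le2qN$.

(b) *For every word $b$ and every integer $r\ge0$,*

$$\sum_LE\big(\ell_{b,L};\ \ell_{b,L}\ge2^{-r}L\big)\le(k+r+2)\,E|A_b| .$$

*Proof:* Let $\nu_L$ words be published in stage $L$. At the moment when one of them is selected, the conditional expectation of its $|A_b|$ is at least $wL$. No word is selected twice, so $\sum_LwL\,E\nu_L\le qN$. In particular, all stages end almost surely. Since $H(F_L)=w\sum_{L'\ge L}E\nu_{L'}$, part (a) follows.

For (b) let $L^*$ be the first stage, if any, with $\ell_{b,L^*}\ge2^{-r}L^*$. On the event $L^*=L'$, which is determined by $F_{L'}$, one has for $L\le L'$

$$E(\ell_{b,L}\mid F_{L'})\le\min(\ell_{b,L'},wL)\le\ell_{b,L'}\min(1,2^{k+r}L/L').$$

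The last factors sum to at most $k+r+2$. Finally $\sum_{L'}E(\ell_{b,L'};\,L^*=L')\le E|A_b|$. ∎

For a rectangle $R$ of area $L$, let $d_b(R)$ be the average of $\varphi_{b,L}$ over $R$. A call $t\in R$ is *$\eta$-isolated in $R$* if

$$\sum_{b:\ t\in A_b}d_b(R)\le\eta .$$

A *test pair* $(R,t)$ is chosen independently of the table: take a uniform shape and a uniform call $t$, and let $R$ be the rectangle of this shape which contains $t$. Thus $R$ has probability $|R|/(NS)$, and $t$ is uniform in $R$.

**Lemma 5.2:** *For every $\delta>0$ there is an $\eta>0$ such that the call of a test pair is $\eta$-isolated with probability at most $\delta+o(1)$.*

*Proof:* Let $\gamma$ be a small power of $1/2$, and put $g=\gamma^{-4}$. The event $L<g$ has probability $o(1)$. Condition on $L\ge g$, and let $P_0$ be the conditional probability of isolation.

Divide $R$ into $g$ columns and $g$ rows; these are unions of cells. Choose two columns and two rows, uniformly and independently, and call them the *frame*. Choose $n,n'$ uniformly in the two columns and $p,p'$ uniformly in the two rows. This gives a quadruple $Q$ of calls. Put

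$$\Delta(Q)=L^{-1/2}\big(B(n',p')-B(n,p')-B(n',p)+B(n,p)-(n'-n)(p'-p)\big).$$

Let $Q'$ be a second quadruple, chosen independently in the same frame. Let $Q_0$ be formed by the upper ends of the four intervals of the frame.

Moving the coordinates one at a time shows that $\sqrt L\,(\Delta(Q)-\Delta(Q_0))$ is a signed sum of four centred binomial counts, each of variance at most $L/g$. Hence

$$P\big(|\Delta(Q)-\Delta(Q_0)|>\gamma\big)\le16/(g\gamma^2)=16\gamma^2, \tag{5.2}$$

and the same holds for $Q'$.

Let $\omega$ be the table. Let $\omega'$ be a second table with the same record $F_L$ and with fresh values of the unpublished words. The probability

$$P_1=P\big(|\Delta_\omega(Q_0)-\Delta_{\omega'}(Q_0)|\le4\gamma\big)$$

will be estimated from both sides.

*Lower estimate.* The coordinates $n,n',p,p'$ are independent and uniform on the sides of $R$. Apply the Cauchy-Schwarz inequality twice, and then Jensen's inequality. It follows that, with probability at least $P_0^4$, all four calls of $Q$ are isolated on $\omega$.

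Given $\omega$, the frame and $Q$, each call of $Q'$ is uniform on a fraction $g^{-2}$ of $R$. So on $\omega'$ it reads a given unpublished word $b$ with probability at most $g^2d_b(R)$. Say that a *collision* occurs if $Q'$ on $\omega'$ reads an unpublished word which $Q$ reads on $\omega$. When all calls of $Q$ are isolated, a collision has conditional probability at most $16g^2\eta$.

Form a third table $\omega''$. It agrees with $\omega$ on the words which are published or are read by $Q$ on $\omega$, and it agrees with $\omega'$ elsewhere. For every choice of $R,Q,Q'$ this is again a uniformly distributed table. Without a collision,

$$\Delta_{\omega''}(Q)=\Delta_\omega(Q),\qquad \Delta_{\omega''}(Q')=\Delta_{\omega'}(Q').$$

Applying (5.2) once to $\omega$, once to $\omega'$ and twice to $\omega''$ gives

$$P_1\ge P_0^4-16g^2\eta-64\gamma^2. \tag{5.3}$$

*Upper estimate.* Fix the four index numbers of the frame, and use them in every rectangle. Put $Z_R=\lfloor\Delta_\omega(Q_0)/\gamma\rfloor$, and define $Z_R'$ likewise from $\omega'$. The event in $P_1$ implies $|Z_R-Z_R'|\le4$.

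Order the rectangles of each shape arbitrarily. For $R$ of shape $(i,j)$, let $\mathcal P_R$ consist of the first $j$ digits of all $u_r$ and of the variables $Z$ of the earlier rectangles of this shape. The variable $Z_R$ is determined by the first $j+\log g$ digits of the $u_r$.

Consider the shapes of area $L$ whose $j$ lies in one residue class modulo $\log g$, in the order of increasing $j$. Along this sequence the $\mathcal P_R$ increase, and each determines all earlier $Z$. The chain rule, applied to each residue class, gives

$$\sum_{|R|=L}I_R\le H(F_L)\log g,\qquad\text{where } I_R=I(Z_R;F_L\mid\mathcal P_R).$$

By Lemma 5.1 (a) and (5.1), the mean of $I_R$ over the random rectangle is $O(k^{-2}\log g)=o(1)$.

Given $F_L$, the variable $Z_R'$ is independent of $\omega$. Therefore $I(Z_R;Z_R'\mid\mathcal P_R)\le I_R$, and Pinsker's inequality yields

$$P(|Z_R-Z_R'|\le4)\le E\sup_zP\big(|Z_R-z|\le4\mid\mathcal P_R\big)+\sqrt{I_R}. \tag{5.4}$$

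Write $R=I\times J$, and let the rectangle spanned by $Q_0$ have sides $\xi|I|$ and $\zeta|J|$. Given $\mathcal P_R$, the number of points $(r,u_r)$ in it is binomial with parameters $h$ and $\zeta$. Here $h$ counts the indices $r$ in its horizontal side with $u_r\in J$, so $h$ is binomial with mean $\xi L$.

For a random frame, the inequalities

$$\xi\ge\sqrt\gamma,\qquad \zeta(1-\zeta)\ge\sqrt\gamma,\qquad h\ge\xi L/2$$

hold together with probability at least $1-C\sqrt\gamma$; for the last one use Chebyshev's inequality and $L\ge g$. When they hold, the conditional variance of the count is at least $\gamma L/2$. Each of its values then has probability at most $C/\sqrt{\gamma L}$. The condition $|Z_R-z|\le4$ admits at most $10\gamma\sqrt L$ values. Averaging (5.4) therefore gives

$$P_1\le C\sqrt\gamma+o(1).$$

Together with (5.3), this shows $P_0^4\le C\sqrt\gamma+16g^2\eta+o(1)$. Choose first $\gamma$ and then $\eta$ small enough. ∎

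Call the word $b$ a *carrier* of $R$ if $d_b(R)\ge\theta$.

**Lemma 5.3:** *For every $\delta>0$ there is a $\theta\in(0,1)$ such that, with probability at least $1-2\delta-o(1)$, the call $t$ of a test pair reads a carrier of $R$.*

*Proof:* Take $\eta$ from Lemma 5.2. Let $W$ be the sum of $d_b(R)$ over the non-carriers which $t$ reads. If $t$ is not isolated and reads no carrier, then $W>\eta$. Conditioning on $F_L$ gives

$$EW=\frac1{NS}\sum_b\sum_LE\sum_{|R|=L,\ d_b(R)<\theta}L\,d_b(R)^2 .$$

Write $\ell=\ell_{b,L}$. In the inner sum $d_b(R)\le\min(\theta,\ell/L)$. Split this range dyadically and apply Lemma 4.1 (b). The inner sum is at most

$$Ck\ell\min(\theta,\ell/L)^{1/3}\le Ck\,\theta^{1/6}\sum_{r\ge0}2^{-r/6}\,\ell\,1\{\ell\ge2^{-r}L\}.$$

Lemma 5.1 (b) and (5.1) now give $EW\le C\theta^{1/6}k^2q/S\le C\theta^{1/6}$. By Markov's inequality $P(W>\eta)\le\delta$ if $\theta$ is small. ∎

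The last lemma shows that, seen from a typical call, one word carries only a triangle of shapes.

**Lemma 5.4:** *Let $d=k+8\log k$. For each table and each word $b$ one can discard some pairs $(R,t)$, with $t\in R$ and $b$ a carrier of $R$, in such a way that:*

(a) *A test pair is discarded for some word with probability $o(1)$.*

(b) *For fixed $b$ and $t$, the shapes of the remaining pairs lie in one $d$-triangle.*

*Proof:* In this proof $C$ may depend on $\theta$. Fix the table and $b$. Let $U_L$ be the sum of the areas of the rectangles of area $L$ which $b$ carries, and put $U=U(b)=\sum_LU_L$. Nothing has to be done if $U=0$. By Lemma 4.1 (b),

$$U_L\le Ck\,\ell_{b,L}\le CkwL. \tag{5.5}$$

Moreover $U_L=0$ unless $\ell_{b,L}\ge\theta L$. Hence Lemma 5.1 (b) and (5.1) give

$$\sum_bEU(b)\le Ck^2qN\le CNS. \tag{5.6}$$

First discard all pairs with $|R|<U/(wk^4)$. By (5.5) the areas of these rectangles sum to at most $CU/k^3$. The remaining rectangles have areas between $U/(wk^4)$ and $U$. So there are at most $Ck$ different areas, with at most $Ckw$ rectangles of each. By Lemma 4.1 (a), the remaining rectangles satisfy

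$$\Big\|\sum1_R\Big\|_3\le Ck^{5/3}U^{1/3}. \tag{5.7}$$

If two dyadic rectangles $R_1,R_2$ intersect, the smallest rectangle $R_1\vee R_2$ containing both satisfies

$$|R_1\cap R_2|\cdot|R_1\vee R_2|=|R_1|\,|R_2| .$$

Let $V$ be the union of the intersections $R_1\cap R_2$ of remaining rectangles with $|R_1\vee R_2|>k^4U$. Summation over all such pairs gives $|V|\le U^2/(k^4U)=U/k^4$.

Now discard all pairs with $t\in V$. By (5.7) and Hölder's inequality their total measure is

$$\int_V\sum1_R\le(U/k^4)^{2/3}\,Ck^{5/3}U^{1/3}=CU/k .$$

Thus (5.6) bounds the probability in (a) by $C/k$.

For $t\notin V$, let $R_1$ be a widest and $R_2$ a tallest of the remaining rectangles which contain $t$. All the others lie in $R_1\vee R_2$, whose area is at most $k^4U$. Each of them has area at least $U/(wk^4)$. If $(i_0,j_0)$ is the shape of $R_1\vee R_2$, their shapes therefore satisfy

$$i\ge i_0,\qquad j\ge j_0,\qquad (i-i_0)+(j-j_0)\le\log(wk^8)=d .$$

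This proves (b). ∎

*Proof of the lower bounds in the Theorem:* Fix $\varepsilon\in(0,1)$ and put $\delta=\varepsilon^3$. For a given table and call $t$, attach to every word which $t$ reads its $d$-triangle from Lemma 5.4. Let $X$ be the number of shapes which these triangles leave uncovered.

Average over the table and the call. The mean number of triangles is at most $q$, and Lemmas 5.3 and 5.4 give $EX\le(2\delta+o(1))S$. Taking expectations in Lemma 4.2 yields

$$q\ge(3/2-C\varepsilon)\Big(\frac md\Big)^2-\frac{(2\varepsilon^3+o(1))S}{(\varepsilon d)^2}\ge\big(3/2-C\varepsilon-o(1)\big)\Big(\frac mk\Big)^2 .$$

All estimates are uniform over the procedures, and $\varepsilon$ is arbitrary. This completes part (a), and it shows that the lower bound holds even for the average over the $N^2$ calls.

In particular, there is an absolute integer $K$ such that $T(2^m,2^k)\ge(m/k)^2$ whenever $k\ge K$ and $m\ge Kk$. For arbitrary $w$ put $k=\max(K,\lceil\log w\rceil)\le C\log2w$, and use $T(N,w)\ge T(N,2^k)$. This gives the lower bound in (b) if $m\ge Kk$. Otherwise it is enough to observe that the call $(1,1/2)$ must read at least one word. ∎
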